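\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{thrm}{Theorem}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\zer}{\boldsymbol{0}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\BB}{\boldsymbol{B}}
\newcommand{\DD}{\boldsymbol{D}}
\newcommand{\GG}{\boldsymbol{G}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\NN}{\boldsymbol{N}}
\newcommand{\WW}{\boldsymbol{W}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\ZZ}{\boldsymbol{Z}}

\begin{document}

\title{\bf On the asymptote of the test error in linear regression with Gaussian noise predictors or observations}
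\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ullah and Welsh (2024) showed that, when independent standard normal predictors, or standard normal observations with zero responses, are added to a sample of fixed size from an isotropic Gaussian linear model, the test error of least squares approaches that of the null model. The difference is $O(k^{-1})$ after $k$ additions. We give one short, self-contained proof for both kinds of noise. A deterministic inequality bounds the difference by a product of two independent factors, one involving only the real data and the other only the noise. The only distributional calculation left is the mean of a reciprocal chi-squared variable. The proof gives explicit constants and needs only second moments of the real data. In a separate calculation for the Gaussian model, we obtain the test error with noise observations in closed form.
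\end{abstract}

\noindent{\it Keywords:} Double descent; Exchangeability; Minimum norm least squares; Null model; Shrinkage.

\section{Introduction}
\label{sec:intro}

Noise can enter a regression as extra columns of the design matrix or as extra rows. Either way, enough of it acts like a ridge penalty and pulls the fitted coefficients towards zero \citep{kobak,ullah}. This helps to explain double descent \citep{belkin19}, in which the test error peaks where the numbers of predictors and observations agree and then falls again. The central theorem of \citet[Theorem 3.3]{ullah} says that, with either kind of noise, the test error returns to that of the null model, so a descent must follow the peak. In this paper, we show that both halves of their theorem follow from the same elementary inequality.

\subsection{Our setting}

We work in the model of \citet{ullah}. The real data are an $n_0\times d_0$ matrix $\XX$ of independent standard normal entries and a response $\yy=\XX\be_0+\ee$, where $\ee\sim N_{n_0}(\zer,\sigma^2\II)$ is independent of $\XX$. The quantities $n_0,d_0\ge1$, $\be_0$ and $\sigma^2>0$ are fixed. The training data, with design $\DD$ and response $\tilde\yy$, grow along one of two sequences:
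\begin{align*}
&\text{I (noise predictors, $d>d_0$):} & \DD&=[\XX,\ZZ], & \tilde\yy&=\yy;\\
&\text{II (noise observations, $n>n_0$):} & \DD&=[\XX^T,\WW^T]^T, & \tilde\yy&=[\yy^T,\zer^T]^T.
\end{align*}
The $n_0\times(d-d_0)$ matrix $\ZZ$ and the $(n-n_0)\times d_0$ matrix $\WW$ have independent standard normal entries and are independent of $(\yy,\XX)$. For $n\le n_0$, sequence II uses the first $n$ real observations. The estimator is $\hat\be=\DD^+\tilde\yy$, where $\DD^+$ is the Moore--Penrose inverse. This is ordinary least squares (OLS) for a tall design and minimum norm OLS for a wide one.

The test observation $(y',\xx')$ is an independent draw from the model for the real data. Under sequence I, we extend $\xx'$ by $d-d_0$ independent standard normal entries. The conditional test error $R(\mathcal D)$ is the mean squared prediction error given the training data $\mathcal D=(\tilde\yy,\DD)$. Its expectation is the test error, written $R^{(d)}$ under sequence I and $R_{(n)}$ under sequence II. The null model, which always predicts zero, has test error $R_0=\sigma^2+\|\be_0\|^2$.

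\subsection{Our results}

1) We give a short proof of the theorem of \citet{ullah} that
\begin{equation}\label{eq:main}
R^{(d)}=R_0+O(d^{-1})\quad\text{as }d\to\infty,\qquad
R_{(n)}=R_0+O(n^{-1})\quad\text{as }n\to\infty.
\end{equation}
It gives the same rates, with explicit constants, for $\E|R(\mathcal D)-R_0|$.

\citet{ullah} handle the two sequences separately. For sequence I, they invoke an exact formula for the test error \citep{breiman,belkin20}. For sequence II, which they identify as the hard case, they express the test error through bias and variance terms that are quadratic in $(\XX^T\XX+\WW^T\WW)^{-1}$, and defer the proof of the limit to a supplement with technical lemmas. We have not had access to that supplement, so our comparison is with the route described in their main text. We know of no later proof for sequence II. Our argument needs no exact formula, bias--variance decomposition, expansion of the inverse or second moment of an inverse Wishart matrix.

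The ingredients are familiar. \citet[Section 3.1]{ullah} use the growth of the Gram matrix to show that $\hat\be\to\zer$ almost surely, and our proof turns that observation into an integrable bound. Discarding a positive semidefinite part of a Gram matrix is a standard step \citep[e.g.][]{bartlett,yang}. The chi-squared calculation is classical and appears, for example, in \citet{belkin20}. The simplification is that the whole of $R(\mathcal D)-R_0$ can be bounded using just the \emph{first} power of the inverse Gram matrix of the noise.

\medskip
2) As a complement, not used in proving (\ref{eq:main}), we evaluate $R_{(n)}$ in the Gaussian model for every $n$. The formula shows that the rate $n^{-1}$ is exact when $\be_0\ne\zer$.

\citet[Theorem 3.2]{ullah} leave the test error as a sum of unevaluated expectations once noise observations are present. The closest other results concern pooling two samples with different regression coefficients. \citet{yang} treat OLS and \citet{song} treat minimum norm OLS, in limits where the dimension and both sample sizes diverge. These limits exclude the fixed $n_0$ and $d_0$ of (\ref{eq:main}). The coefficients of $\|\be_0\|^2$ in our formula are finite-sample counterparts of their bias terms when one coefficient vector is zero.

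\medskip
Sections \ref{sec:est}--\ref{sec:effect} contain the entire proof of (\ref{eq:main}). We state the closed form in Section \ref{sec:exact} and end with a discussion in Section \ref{sec:conc}. The closed form is proved in the Supplementary Material that follows the discussion.

\section{Theoretical results}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

\subsection{The estimators}
\label{sec:est}

Define the $k\times p$ noise matrix $\NN$ and the $p\times p$ Gram matrix $\GG$ as in the table below, and suppose that $k\ge p+2$. The last row gives $\hat\be_{d_0}$, the first $d_0$ elements of $\hat\be$, which under sequence II is all of $\hat\be$.
\[
\begin{array}{c|cc}
 & \text{Sequence I} & \text{Sequence II}\\ \hline
\NN & \ZZ^T & \WW\\
(k,p) & (d-d_0,\ n_0) & (n-n_0,\ d_0)\\
\GG & \DD\DD^T=\XX\XX^T+\NN^T\NN & \DD^T\DD=\XX^T\XX+\NN^T\NN\\
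\DD^+ & \DD^T\GG^{-1} & \GG^{-1}\DD^T\\
\hat\be_{d_0} & \XX^T\GG^{-1}\yy & \GG^{-1}\XX^T\yy
\end{array}
\]
Almost surely $\NN^T\NN$ is positive definite. Put $\tau=\trace\{(\NN^T\NN)^{-1}\}$. The smallest eigenvalue of $\GG$ is at least that of $\NN^T\NN$, and $\GG^{-1}$ equals $(\DD^+)^T\DD^+$ or $\DD^+(\DD^+)^T$. Hence $\|\DD^+\|^2=\|\GG^{-1}\|\le\tau$. Since $\|\tilde\yy\|=\|\yy\|$, it follows that
\begin{equation}\label{eq:bounds}
\|\hat\be\|^2\le\tau\|\yy\|^2
\qquad\text{and}\qquad
\|\hat\be_{d_0}\|\le\tau\|\XX\|\,\|\yy\|.
\end{equation}

The $j$th diagonal element of $(\NN^T\NN)^{-1}$ is the reciprocal of the residual sum of squares from regressing column $j$ of $\NN$ on the other $p-1$ columns. Given those columns, this sum of squares is $\chi^2_{k-p+1}$. As $\E(1/\chi^2_\nu)=1/(\nu-2)$ for $\nu\ge3$,
\begin{equation}\label{eq:tau}
\E\tau=\frac{p}{k-p-1}.
\end{equation}

\subsection{The test error}

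The test predictors have identity second moment matrix and are orthogonal in mean to the error in $y'$. Thus $R(\mathcal D)$ is $\sigma^2$ plus the squared distance from $\hat\be$ to $\be_0$, where $\be_0$ is padded with zeros under sequence I. Expanding the square gives
\begin{equation}\label{eq:risk}
R(\mathcal D)-R_0=\|\hat\be\|^2-2\be_0^T\hat\be_{d_0}.
\end{equation}

\subsection{The effect of noise on the test error}
\label{sec:effect}

\begin{thrm}\label{thm:main}
Let $C=n_0(1+2d_0^{1/2})R_0$. Under sequence I with $d\ge n_0+d_0+2$,
\[
|R^{(d)}-R_0|\le\E|R(\mathcal D)-R_0|\le\frac{Cn_0}{d-n_0-d_0-1}.
\]
Under sequence II with $n\ge n_0+d_0+2$,
\[
|R_{(n)}-R_0|\le\E|R(\mathcal D)-R_0|\le\frac{Cd_0}{n-n_0-d_0-1}.
\]
In particular, (\ref{eq:main}) holds.
\end{thrm}

\begin{proof}
Substituting (\ref{eq:bounds}) into (\ref{eq:risk}) gives
\[
|R(\mathcal D)-R_0|\le\tau\,\big(\|\yy\|^2+2\|\be_0\|\,\|\XX\|\,\|\yy\|\big).
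\]
The first factor depends only on the noise and the second only on the real data, so they are independent. The mean of the first is (\ref{eq:tau}). The mean of the second is at most $C$ by the Cauchy--Schwarz inequality, because $\E\|\yy\|^2=n_0R_0$, $\E\|\XX\|^2\le\E\trace(\XX^T\XX)=n_0d_0$ and $\|\be_0\|^2\le R_0$.
\end{proof}

\noindent Normality was used only for the added noise. The theorem and its proof are unchanged if the real training observations and the test observation share any distribution with $y'=\xx'^T\be_0+e'$, $\E(\xx'\xx'^T)=\II$, $\E(\xx'e')=\zer$ and $\E(e'^2)=\sigma^2$.

\subsection{The exact test error with noise observations}
\label{sec:exact}

When the real data are Gaussian too, real and noise rows of the design have the same distribution. This symmetry determines the whole curve under sequence II.

\begin{thrm}\label{thm:exact}
In the Gaussian model under sequence II, let $n\ge1$ and $m=\min(n,n_0)$. For $n\le d_0-2$,
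\[
R_{(n)}=\sigma^2\Big(1+\frac{m}{d_0-n-1}\Big)
+\|\be_0\|^2\Big\{1-\frac{m}{d_0}+\frac{m(n-m)}{d_0(d_0-n-1)}\Big\}.
\]
For $|n-d_0|\le1$, $R_{(n)}=\infty$. For $n\ge d_0+2$,
\begin{align*}
R_{(n)}&=\sigma^2\Big\{1+\frac{md_0}{n(n-d_0-1)}\Big\}\\
&\quad+\|\be_0\|^2\,\frac{n-m}{n(n-1)}
\Big\{n-m-1+\frac{m(n-2)(d_0+2)}{(n+2)(n-d_0-1)}\Big\}.
\end{align*}
\end{thrm}

\noindent The proof is in the Supplementary Material. Taking $m=n$ recovers the known formulas without noise observations. Taking $m=n_0$ and letting $n\to\infty$ gives
\[
R_{(n)}=R_0-2n_0\|\be_0\|^2n^{-1}+O(n^{-2}).
\]
So, when $\be_0\ne\zer$, the rate in Theorem \ref{thm:main} cannot be improved for sequence II, and the asymptote is approached from below. The second descent then reaches a minimum strictly below $R_0$ at some finite $n\ge d_0+2$.

\section{Discussion}
\label{sec:conc}

Noise predictors and noise observations lead to the same asymptote because each adds an independent Wishart matrix to a Gram matrix of fixed dimension. Two choices keep the proof short. We bound $\|\hat\be\|^2$ through the full pseudoinverse, which cancels one of the two powers of $\GG^{-1}$. We then bound the cross term in (\ref{eq:risk}) through the coefficients of the real predictors alone. Bounding it by the square root of the first inequality in (\ref{eq:bounds}) would give only the rate $k^{-1/2}$.

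The inequality in the proof of Theorem \ref{thm:main} is deterministic, so the argument applies to other independent noise distributions (centred and isotropic under sequence I) whenever $\E\tau=O(k^{-1})$. Our bound is intended for fixed $n_0$ and $d_0$. When these grow with $n$ in the Gaussian model, Theorem \ref{thm:exact} is more informative.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $\xx_1^T,\ldots,\xx_n^T$ for all the rows of $\DD$, real and noise, and $\ba_1,\ldots,\ba_n$ for the columns of $\DD^+$. Permuting the rows of $\DD$ permutes the columns of $\DD^+$, so the pairs $(\ba_i,\xx_i)$ are exchangeable. Put $r=\min(n,d_0)$, $\vv_i=\ba_i\xx_i^T\be_0$ and $\bs_j=\vv_1+\cdots+\vv_j$. Then $\hat\be=\bs_m+\sum_{i\le m}\ba_ie_i$, and averaging first over $\ee$ gives
\[
R_{(n)}=\sigma^2+\sigma^2\,\frac mn\,\E\sum_{i=1}^n\|\ba_i\|^2+\E\|\bs_m-\be_0\|^2.
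\]
The sum $\sum_i\|\ba_i\|^2$ is the trace of the inverse of the $r\times r$ Gram matrix of $\DD$. By (\ref{eq:tau}), applied to $\DD$ or $\DD^T$, its mean is $r/(|n-d_0|-1)$ when $|n-d_0|\ge2$. Otherwise the same argument gives an infinite mean, since $\E(1/\chi^2_\nu)=\infty$ for $\nu=1,2$. This accounts for the terms in $\sigma^2$ and for the infinite case. From now on, let $|n-d_0|\ge2$.

\medskip\noindent{\it Reduction to one row.}
Let $q=\E(\|\ba_1\|^2\|\xx_1\|^2)$, which we show below is finite. The vector $\bs_n=\DD^+\DD\be_0$ is the projection of $\be_0$ onto the row space of $\DD$. The law of $\DD$ is unchanged by orthogonal transformations on the right, so
\[
\E(\be_0^T\bs_n)=\E\|\bs_n\|^2=\|\be_0\|^2r/d_0,\qquad
\E\|\vv_1\|^2=\|\be_0\|^2q/d_0.
\]
This settles the case $n=1$, where $\bs_m=\bs_n$. For $n\ge2$, exchangeability gives $\E\bs_m=(m/n)\E\bs_n$ and
\[
\E\|\bs_j\|^2=j\E\|\vv_1\|^2+j(j-1)\E(\vv_1^T\vv_2).
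\]
We eliminate $\E(\vv_1^T\vv_2)$ between the cases $j=m$ and $j=n$, as in the textbook variance calculation for sampling without replacement. The result is
\begin{equation}\label{eq:exch}
\E\|\bs_m-\be_0\|^2=\|\be_0\|^2\Big\{1-\frac{2mr}{nd_0}
+\frac{m(m-1)r}{n(n-1)d_0}+\frac{m(n-m)q}{(n-1)d_0}\Big\}.
\end{equation}

\medskip\noindent{\it The case $n\le d_0-2$.}
Split $\|\xx_1\|^2=U+V$ into the squared lengths of the components orthogonal to, and within, the span of the other rows. Then $U\sim\chi^2_{d_0-n+1}$ and $V\sim\chi^2_{n-1}$ are independent, and $\|\ba_1\|^2=\{(\DD\DD^T)^{-1}\}_{11}=1/U$. Hence $q=1+(n-1)/(d_0-n-1)$. Substituting this and $r=n$ into (\ref{eq:exch}) gives the first formula.

\medskip\noindent{\it The case $n\ge d_0+2$.}
Let $\GG=\DD^T\DD$. Invariance under orthogonal transformations on the left gives $q=\E(\|\DD^+\uu\|^2\|\DD^T\uu\|^2)$ for every unit vector $\uu\in\mathbb R^n$. Take $\bg\sim N_n(\zer,\II)$ independent of $\DD$. For fixed symmetric $\bA$ and $\BB$, the normal fourth moments give
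\[
\E(\bg^T\bA\bg\;\bg^T\BB\bg)=\trace(\bA)\trace(\BB)+2\trace(\bA\BB).
\]
Applying this with $\bA=\BB=\II$, and then conditionally on $\DD$ with $\bA=\DD\GG^{-2}\DD^T$ and $\BB=\DD\DD^T$, we obtain
\[
n(n+2)q=\E(\|\DD^+\bg\|^2\|\DD^T\bg\|^2)=\E H+2d_0,
\]
where $H=\trace(\GG)\trace(\GG^{-1})$. Viewed as a standard normal vector in $\mathbb R^{nd_0}$, $\DD$ has independent length and direction. Its squared length is $\trace(\GG)\sim\chi^2_{nd_0}$, while $H$ depends only on its direction. Therefore $\E\trace(\GG^{-1})=\E H/(nd_0-2)$, and (\ref{eq:tau}) yields
\[
n(n+2)q=\frac{d_0(nd_0-2)}{n-d_0-1}+2d_0=\frac{d_0(n-2)(d_0+2)}{n-d_0-1}.
\]
With $r=d_0$, the first three terms in braces in (\ref{eq:exch}) sum to $(n-m)(n-m-1)/\{n(n-1)\}$. Substituting $q$ into the fourth gives the last formula.
\end{proof}

\end{document}
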